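# Cross-Checked Quantiles of Means: One Bonus-Free Ensemble That Is Near-Optimal for Every Loss Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds in Reinforcement Learning (RL) are proved one tail assumption at a time: bounded losses, finite variance, a finite $p$-th moment. Cassel and Rosenberg (2026) showed that a quantile of batch means is optimistic for any nonnegative distribution, which suggests that no tail assumption should be needed. We prove that none is. We give one ensemble algorithm, with no bonus and no scale parameter, whose guarantee holds for arbitrary nonnegative losses and is tight, up to logarithms, for every return distribution and every gap. As a consequence, for *every* family of return distributions, the minimax regret per episode is, up to logarithms, the error of bounding a mean from below using $K/(SA)$ samples. The same algorithm attains this rate for all families and all $K$, and sublinear regret is possible exactly when the family is uniformly integrable. The results allow cycles and extend to branching and multiplicative decision processes.

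## 1 Introduction

An optimistic RL algorithm needs error bars, and error bars need a model of the noise. The theory of exploration has therefore grown as a catalogue, with separate algorithms for bounded losses (Azar et al., 2017), small variance (Zanette and Brunskill, 2019) and heavy tails (Zhuang and Sui, 2021). A learner in a new environment rarely knows which entry applies.

Cassel and Rosenberg (2026), building on Cassel et al. (2025), proposed a way around this choice. Their algorithm, VIBE, splits the data into batches and plans with a low quantile of the batch estimates. Its optimism uses only the nonnegativity of the losses. Its regret analysis, however, needs finite variances and a value function bounded by $H$, and it pays an additive term of order $H^3S^2A$. This leaves a basic question: *can an algorithm that knows nothing about the loss distribution match one that was designed for it, whatever that distribution is?*

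We show that it can. Let $d(\nu,v)$ be the squared distance, in a Hellinger metric, from a law $\nu$ to the set of laws on $[0,\infty)$ with mean at most $v$. Roughly, $1/d(\nu,v)$ samples from $\nu$ are needed to show that its mean exceeds $v$. Let $\nu^\pi$ be the law of the total loss of policy $\pi$, and let $V^\star$ be the optimal value. With $S$ states and $A$ actions, the policies $\pi^1,\dots,\pi^K$ of our algorithm satisfy

$$\sum_{k=1}^K d(\nu^{\pi^k},V^\star)=\tilde O(SA).$$

The right-hand side does not depend on the losses, even inside the logarithms.

**Contributions.**

1. **A guarantee with no tail assumption.** The inequality above holds for all nonnegative losses, even if some actions have infinite mean (Theorem 3). It is tight for every law and every gap (Theorem 4).

2. **The minimax regret of every family of distributions.** For an arbitrary family of return laws, the minimax regret is determined, up to logarithms, by a one-dimensional modulus. One algorithm attains it for all families, with no burn-in. Learnability is equivalent to uniform integrability (Corollary 5).

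3. **Beyond Markov transitions.** The proof needs only that a sampled Bellman backup has nonnegative coefficients. It therefore covers tasks that spawn subtasks, random discounting and exponential risk aversion. The bound is linear in the number of state-action pairs *visited*, and logarithmic in their total number.

The main difficulty is that, without bounded values, there are no lower-order terms. A state reached with probability $1/K$ can have value $\sqrt K$ while the return has variance at most one. The usual correction $S^2A\max_sV(s)$, which pays for reusing data across Bellman backups, then dominates the regret. We avoid it by checking the ensemble against a second one and discarding data that fail the check. A quantile commutes with the fixed point of a single coordinate, so the check rarely fails under any distribution. A counting argument then bounds the total number of failures.

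### 1.1 Related work

**Bounded losses.** Zhang et al. (2025) obtained minimax, first-order and variance-dependent regret without burn-in for time-inhomogeneous Markov Decision Processes (MDPs) with bounded rewards. Zamir et al. (2026a) removed the logarithms for large $K$. For time-homogeneous MDPs, Zhou et al. (2026) removed all dependence on the horizon, at an additive cost of $S^8A^3$. For shortest-path and infinite-horizon problems, the worst-case bounds of Tarbouriech et al. (2021), Xu et al. (2026) and Zamir et al. (2026b) contain at least $S^2A$ times a bound on the values. Unlike ours, those three results allow policies that never terminate.

**Heavy tails.** Results for bandits (Bubeck et al., 2013) and MDPs (Zhuang and Sui, 2021; Chen et al., 2026) bound a moment of each one-step loss. In bandits, adapting to unknown moments is costly in general but possible under one-sided conditions (Huang et al., 2022; Genalti et al., 2024; Do and Nguyen, 2026). Honda and Takemura (2015) give an asymptotically optimal bandit algorithm for rewards bounded on one side. Our modulus is a one-sided form of the Hellinger modulus of Donoho and Liu (1991). Dang et al. (2023) study distribution-by-distribution optimality in mean estimation.

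**Branching and multiplicative models.** Planning in these models is classical (Pliska, 1976; Bertsekas, 2019). Hahn et al. (2021) prove convergence of Q-learning for branching MDPs, and Fei et al. (2021) bound the regret under exponential utility.

**Proof techniques.** The estimator and the optimism argument are those of Cassel and Rosenberg (2026). We also adapt four other ideas:

- the union bound over update patterns of Zhang et al. (2025), together with holdout reuse (Dwork et al., 2015);
- the absorbing-state construction of Agarwal et al. (2020);
- the resampling analysis of Moser and Tardos (2010);
- the subadditivity of Hellinger distance (Jayram, 2009; Foster et al., 2024), of which Lemma 10 is a dual form.

## 2 The Quantile of Means (QoM) Estimator Without Tail Assumptions

Fix $\alpha=1/26$, and let $B$ be a multiple of $52$. For $\gamma\in\{\alpha,\alpha/2\}$, let $q_\gamma$ return the $\gamma B$-th smallest of $B$ numbers. The *batch mean* of $Y_1,\dots,Y_m$ is $U=\sum_iY_i/(m+1)$. The QoM estimator is $q_\alpha$ of $B$ independent batch means.

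Without a variance, we need another scale on which to measure underestimation. For a variable $Z$ with law $\nu$ on $[0,\infty]$, and for $v\in[0,\infty)$, define

$$d(Z,v)=d(\nu,v)=\sup_{c>0}\Big\{1-\mathbb E\,\frac{v+c}{Z+c}\Big\},\tag{1}$$

and set $d(Z,\infty)=0$. Then $d\in[0,1]$, and $d$ is nonincreasing and convex in $v$. By Jensen's inequality it vanishes for $v\ge\mathbb EZ$. By definition,

$$\mathbb E\,\frac1{Z+c}\ge\frac{1-d(Z,v)}{v+c}\qquad\text{for all }c>0,\ v\in[0,\infty].\tag{2}$$

On this scale, the error of a batch mean is of order $1/m$ under every distribution. The next two lemmas are proved in Appendix A.

**Lemma 1 (QoM).** *Let $U$ be the batch mean of $m$ independent copies of $Y\in[0,\infty]$.*

1. *(Optimism) The QoM of $B$ independent copies of $U$ exceeds $\mathbb EY$ with probability at most $e^{-B/338}$.*
2. *(Bias) $\mathbb E\exp\big(m\,d(Y,U)/2\big)\le4$, where the first argument of $d$ stands for the law of $Y$.*

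Let $\rho(\nu,\nu')=\int\sqrt{\mathrm d\nu\,\mathrm d\nu'}$ denote the Hellinger affinity.

**Lemma 2 (Meaning of $d$).** *Let $Z\sim\nu$ have finite mean $\mu$, and let $0\le v\le\mu$.*

1. *(Testing) Every law $\nu'$ on $[0,\infty)$ with mean at most $v$ satisfies $1-\rho(\nu,\nu')^2\ge d(\nu,v)$. If $0<v<\mu$, equality is approached by laws of mean exactly $v$ that are stochastically smaller than $\nu$.*
2. *(Gap) For every $R>0$ with $R\ge2\mu$,*
$$\mu-v\le R\,d(\nu,v)+2\,\mathbb E\min\big\{(Z-\mu)^2/R,\ |Z-\mu|\big\}.$$

## 3 Setting and Notations

**Decision process.** There are $S$ states and $A$ actions. Let $\mathcal X$ be the set of the $N=SA$ state-action pairs. Each pair $x$ has an unknown law $P_x$ over *outcomes*

$$\xi=\big(L,(w_1,s_1),\dots,(w_r,s_r)\big).$$

An outcome consists of a loss $L\in[0,\infty)$ and a finite, possibly empty, list of successor states $s_i$ with weights $w_i\in(0,\infty)$. Its components may be arbitrarily dependent.

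An episode maintains a queue of weighted states, which starts as $(1,s_0)$. In one step the agent removes the first item $(w,s)$, chooses an action $a$, and observes a fresh outcome from $P_{(s,a)}$. It pays $wL$ and appends the items $(ww_i,s_i)$. The episode ends when the queue is empty. Its *return* is the total payment.

**Examples.** An *ordinary MDP* has $r\le1$ and unit weights, and it may have cycles. A finite-horizon MDP is obtained by including the step index in the state, so that $N=SAH$. Allowing $r>1$ gives branching MDPs, where the queue has infinitely many configurations. Finally, take an ordinary MDP with costs $c_t\ge0$ and a parameter $\theta>0$. Setting $L=e^{\theta c_t}-1$ and $w_1=e^{\theta c_t}$ gives the risk-averse return $e^{\theta\sum_tc_t}-1$.

**Policy and Regret.** A policy $\pi$ maps states to actions. Let $Z^\pi\sim\nu^\pi$ be its return, and let $V^\pi=\mathbb EZ^\pi\in[0,\infty]$. Let $\pi^\star$ attain $V^\star=\min_\pi V^\pi$, and put $\Delta_\pi=V^\pi-V^\star$. The agent follows a policy $\pi^k$ in episode $k$, and

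$$\mathrm{regret}_K=\sum_{k\in[K]}\Delta_{\pi^k}.$$

**Assumption (Termination).** *We have $V^\star<\infty$, and under every policy the expected number of steps in an episode is at most $H$.*

The number $H$ enters our bounds only through logarithms, and the algorithm only through $\log\log H$.

**Additional notation.** For a function $V$ from states to $[0,\infty]$, write $\xi(V)=L+\sum_iw_iV(s_i)$. Let $Y_x(V)$ denote $\xi(V)$ when $\xi\sim P_x$. For $Q\in[0,\infty]^{\mathcal X}$, let $V_Q(s)=\min_aQ(s,a)$. Let $V^\pi(s)$ be the expected return of $\pi$ started from $s$. By Tonelli's theorem, $V^\pi(s)=\mathbb E\,Y_{(s,\pi(s))}(V^\pi(\cdot))$.

## 4 Algorithm and Main Result

A *block of level $j$* consists of $B$ *planning* batches and $B$ *check* batches, each holding $m_j=2^j-1$ outcomes. A block of level $0$ holds no data. Every pair $x$ has a level $j(x)$, a stack with one block of each level $0,\dots,j(x)$, and a buffer of recent outcomes. The top block is called *active*.

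Let $U_{x,b}(V)$ and $U'_{x,b}(V)$ be the batch means of $\xi(V)$ over the $b$-th planning and check batches of the active block. Define

$$F(Q)(x)=q_\alpha\big(U_{x,b}(V_Q),\,b\in[B]\big).$$

The map $F$ is monotone on $[0,\infty]^{\mathcal X}$ and continuous along increasing sequences. Hence $\hat Q=\lim_nF^n(0)$ is its least fixed point, and

$$F(Q)\le Q\quad\Longrightarrow\quad\hat Q\le Q.\tag{3}$$

Put $\hat V=V_{\hat Q}$. We say that $x$ *passes the check* if

$$q_{\alpha/2}\big(U'_{x,b}(\hat V),\,b\in[B]\big)\le\hat Q(x).\tag{4}$$

> **Algorithm 1: Cross-Checked QoM**
>
> **Input:** number of batches $B$. Initially all levels are $0$ and all buffers are empty.
>
> **For** $k=1,\dots,K$:
>
> 1. Compute $\hat Q$.
> 2. If some pair fails the check, *demote* the first such pair: discard its top block and empty its buffer. Then return to step 1.
> 3. Play $\pi^k(s)\in\arg\min_a\hat Q(s,a)$. Add each observed outcome to the buffer of its pair.
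> 4. *Promote*, in a fixed order, every pair whose buffer holds at least $2B(m_j+m_{j+1})$ outcomes, where $j$ is its level. To do so, discard its top block, push new blocks of levels $j$ and $j+1$ made from the earliest outcomes in the buffer, and empty the buffer.

Pairs of level $0$ always pass, so step 2 terminates. The algorithm has no scale parameter: multiplying all losses by a positive constant does not change its decisions.

**Main result.** For $\delta\in(0,1)$, let $J=\lceil\log_2(5KH/\delta)\rceil$. Let $B$ be the least multiple of $52$ that is at least $3\cdot10^4\log(20NJ/\delta)$. Let $N_K\le N$ be the number of distinct pairs visited in the $K$ episodes, and set

$$\kappa=2\cdot10^5JB,\qquad\Lambda=\kappa N_K.$$

Thus $\kappa$ is a product of two logarithms. We have not optimized the constants.

**Theorem 3.** *In every decision process that satisfies the termination assumption, Algorithm 1 guarantees, with probability at least $1-\delta$,*

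$$\sum_{k\in[K]}d(\nu^{\pi^k},V^\star)\le\Lambda.$$

In particular, policies with return law $\nu$ are played at most $\kappa N/d(\nu,V^\star)$ times. The next theorem, proved in Appendix B, shows that this is the right number for every law and gap, even for a learner who knows both.

**Theorem 4.** *Let $A\ge2$ and $N\ge16$. Let $\nu$ be a law on $[0,\infty)$ with finite mean $\mu$, and let $0<v<\mu$ satisfy $K\,d(\nu,v)\le N/256$. For every algorithm there is an ordinary MDP with the following properties. Its episodes have at most $1+\log_2S$ steps, $V^\star=v$, and every suboptimal policy has return law $\nu$. With probability at least $1/2$, the algorithm plays a suboptimal policy in at least $K/2$ episodes.*

Now let $\mathcal P$ be any nonempty family of laws on $[0,\infty)$ with finite means $\mu(\nu)$. Let $\mathfrak M(\mathcal P)$ be the class of processes that satisfy the termination assumption and in which every suboptimal policy has its return law in $\mathcal P$. Define

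$$\omega_{\mathcal P}(\eta)=\sup\big\{\mu(\nu)-v:\ \nu\in\mathcal P,\ 0\le v\le\mu(\nu),\ d(\nu,v)\le\eta\big\}.$$

By Lemma 2, $\omega_{\mathcal P}(1/n)$ measures the largest drop in the mean that $n$ samples cannot reliably detect.

**Corollary 5 (Every family).**

1. *On every process in $\mathfrak M(\mathcal P)$, with probability at least $1-\delta$, Algorithm 1 has*
$$\mathrm{regret}_K\le2K\,\omega_{\mathcal P}(\Lambda/K)\le2\kappa\,K\,\omega_{\mathcal P}(N/K).$$
2. *Suppose $A\ge2$, $N\ge16$ and $H\ge1+\log_2S$. For every algorithm and every $0\le y<K\omega_{\mathcal P}(N/K)/512$, some ordinary MDP in $\mathfrak M(\mathcal P)$ forces $\mathrm{regret}_K>y$ with probability at least $1/2$.*
3. *We have $\omega_{\mathcal P}(\eta)\to0$ as $\eta\to0$ if and only if $\mathcal P$ is uniformly integrable.*

In the hard instances, the optimal return is stochastically smaller than a member of $\mathcal P$. The lower bound therefore also holds when a tail bound is imposed on *all* policies. Bounds of the familiar kinds follow as special cases.

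**Corollary 6 (Explicit bounds).** *On the event of Theorem 3, the following hold for all $b>0$, $\sigma\ge0$ and $p\in(1,2]$.*

1. *If every $V^\pi$ is finite, then $\mathrm{regret}_K\le\Lambda\max_{\pi:\Delta_\pi>0}\Delta_\pi/d(\nu^\pi,V^\star)$, and the maximum is finite.*
2. *If $V^\pi\le b$ and $\mathbb E|Z^\pi-V^\pi|^p\le\sigma^p$ for all $\pi$, then $\mathrm{regret}_K\le3\sigma\Lambda^{1-1/p}K^{1/p}+2b\Lambda$.*
3. *If $V^\pi\le b$ and $\mathrm{Var}(Z^\pi)\le\sigma^2+b\Delta_\pi$ for all $\pi$, then $\mathrm{regret}_K\le6\sigma\sqrt{K\Lambda}+8b\Lambda$.*

By part 1, finite means alone give polylogarithmic regret on each fixed instance. Parts 2 and 3 constrain only the return from $s_0$, so rarely reached states may have arbitrarily large values. In the setting of Cassel and Rosenberg (2026), part 3 keeps their leading term and reduces their additive $H^3S^2A$ to $H^2SA$ (Appendix A.3).

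**Scope.** Optimality here is relative to the return laws and the number of pairs. We do not claim it for each individual transition structure. We also analyze the exact fixed point $\hat Q$. In an ordinary MDP, $F$ is a sup-norm contraction with factor $1-2^{-\max_xj(x)}$, so value iteration converges geometrically. For general weights we make no computational claim.

## 5 Ensembles as a Tool for Validation

When the process has cycles, $\hat V$ depends on the planning batches of the pair being checked. Those batches could then be overfitted, and the check could fail repeatedly. We first rule this out for independent blocks. Let $p_0=6e^{-B/5408}$. Our choice of $B$ ensures that

$$p_0\le\big(\delta/(20NJ)\big)^4.\tag{5}$$

**Lemma 7 (One check).** *Fix the level of $x$ and the active blocks of all other pairs. If the active block of $x$ consists of independent draws from $P_x$, then $x$ fails the check with probability at most $p_0$.*

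**Proof.** For $u\in[0,\infty]$, let $F^u$ be $F$ with coordinate $x$ replaced by the constant $u$. Let $Q^u$ be its least fixed point, and let $V^u=V_{Q^u}$. These do not depend on the block of $x$, and they are nondecreasing in $u$.

Since losses are nonnegative, $\xi(\lambda V)\le\lambda\xi(V)$ for $\lambda\ge1$. Hence $F^{\lambda u}(\lambda Q^u)\le\lambda Q^u$. Property (3), applied to $F^{\lambda u}$, gives

$$V^{\lambda u}\le\lambda V^u\qquad(\lambda\ge1).\tag{6}$$

Take any one of the $2B$ batches of $x$, with batch mean $U(\cdot)$. Define its *threshold*

$$\tau=\inf\{u\in(0,\infty):U(V^u)\le u\},$$

with $\inf\emptyset=\infty$. We claim that for $u\in(0,\infty)$,

$$U(V^u)\le u\iff\tau\le u.\tag{7}$$

The forward implication is the definition of $\tau$. By (6), $U(V^u)\le u$ implies $U(V^{\lambda u})\le\lambda u$ for all $\lambda\ge1$. So the inequality holds for every $u>\tau$. If $u=\tau$, then $U(V^u)\le U(V^{u'})\le u'$ for every $u'>u$, so it holds there too. This proves (7). Each threshold is the same function of its own batch, so the $2B$ thresholds are i.i.d.

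Let $\hat u=\hat Q(x)$. Since $\hat Q$ is a fixed point of $F^{\hat u}$, we have $Q^{\hat u}\le\hat Q$. Therefore $F(Q^{\hat u})(x)\le F(\hat Q)(x)=\hat u$, while $F(Q^{\hat u})=Q^{\hat u}$ in the other coordinates. By (3), $\hat Q\le Q^{\hat u}$. Thus $\hat V=V^{\hat u}$.

Suppose the check fails. Then $\hat u<\infty$. The inequality $U(V^{\hat u})\le\hat u$ holds for at least $\alpha B$ planning batches, but for fewer than $\alpha B/2$ check batches.

If $\hat u>0$, then by (7) the empirical distribution functions of the planning and check thresholds differ by more than $\alpha/2$ at $\hat u$. One of them is therefore more than $\alpha/4=1/104$ from the true distribution function. By the DKW inequality (Appendix A.4), this has probability at most $4e^{-B/5408}$.

If $\hat u=0$, then the two empirical frequencies of the fixed event $\{U(V^0)=0\}$ differ by more than $\alpha/2$, the planning one being larger. By Hoeffding's inequality, this has probability at most $2e^{-B/5408}$. ∎

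The blocks that the algorithm actually holds are not independent, because they have survived earlier checks. We handle this by fixing the sequence of updates in advance.

**Tapes.** Call promotions and demotions *updates*. For every pair $x$ and integer $i\ge0$, draw an independent infinite tape of i.i.d. outcomes from $P_x$. While $x$ has undergone exactly $i$ updates, its visits read successive cells of tape $(x,i)$. No cell is read twice, and the next cell is determined by the past. So this construction gives the correct law of the interaction.

**Transcripts.** A *transcript* is a finite sequence in $\mathcal X\times\{\text{promote},\text{demote}\}$ that never demotes a pair of level $0$. There are at most $(2N)^M$ transcripts of length $M$.

A transcript determines which tape cells form each block, and distinct blocks use disjoint cells. We can therefore *replay* any fixed transcript on the tapes. This defines the active blocks, $\hat Q$ and the results of the checks after each prefix, whether or not the algorithm produces that transcript. If it does, the replayed quantities equal the actual ones.

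**Lemma 8 (Few demotions).** *With probability at least $1-\delta/5$, at most a quarter of the entries of the algorithm's transcript are demotions.*

**Proof.** Fix a transcript with $\ell$ demotions, which discard the blocks $D_1,\dots,D_\ell$ in this order. Let $E_i$ be the event that, in the replay, the pair of the $i$-th demotion fails its check just before that demotion. The algorithm can produce this transcript only if all the $E_i$ occur.

By Lemma 7, $E_i$ has probability at most $p_0$ given all cells outside $D_i$. The events $E_{i+1},\dots,E_\ell$ depend only on cells outside $D_i$, since $D_i$ has been discarded by then. Hence

$$\Pr(E_i\cap\dots\cap E_\ell)\le p_0\Pr(E_{i+1}\cap\dots\cap E_\ell),$$

and the transcript has probability at most $p_0^\ell$. Sum over the transcripts of each length $M$ with $\ell>M/4$. By (5), the total is at most

$$\sum_{M\ge1}(2Np_0^{1/4})^M\le\sum_{M\ge1}(\delta/10)^M\le\delta/5.\qquad∎$$

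## 6 Regret Analysis

Let $\hat Q^k$ and $\hat V^k$ be the estimates used in episode $k$, and let $x^k_1,x^k_2,\dots$ be the pairs visited in it. Define the local errors and their truncated sum by

$$\beta^k(x)=d\big(Y_x(\hat V^k),\hat Q^k(x)\big),\qquad G_k=\min\Big\{1,\sum_t\beta^k(x^k_t)\Big\}.$$

Here $Y_x(\hat V^k)$ refers to a fresh outcome, with $\hat V^k$ held fixed. For a block $D$ of pair $x$ and level $j\ge1$ that is active at some point, let

$$\Gamma_D=\max\ \sum_{b\in[B]}m_j\,d\big(Y_x(\hat V),U'_{x,b}(\hat V)\big),$$

where the maximum is over the prefixes of the transcript after which $D$ is active.

Let $M$ be the length of the transcript, and let $\mathbb E_k$ denote expectation given the first $k-1$ episodes. The *good event* is that the following all hold:

$$M\le2N_KJ,\tag{8}$$

$$\hat V^k(s_0)\le V^\star\quad\text{for all }k\in[K],\tag{9}$$

$$\sum_D\Gamma_D\le8BM,\tag{10}$$

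$$\sum_k\mathbb E_kG_k\le2\sum_kG_k+2B.\tag{11}$$

Inequality (8) limits the number of updates, and (9) is optimism. Inequality (10) says that the check batches are accurate on average, although a single block may not be. Inequality (11) compares expected errors with realized ones.

**Lemma 9 (Good Event).** *The good event has probability at least $1-\delta$.*

**Lemma 10 (Bias).** *If $\hat V^k(s_0)\le V^\star$, then $d(\nu^{\pi^k},V^\star)\le12\,\mathbb E_kG_k$.*

**Proof of Theorem 3.** Assume the good event. Call an episode *quiet* if no promotion follows it. At most $M$ episodes are not quiet, and each has $G_k\le1$.

For each pair, call the time between consecutive updates a *spell*, including the times before its first update and after its last. Every update discards the active block, so a block of positive level is active in at most one spell. A spell starts with an empty buffer. Hence, during a spell at level $j$, the pair is visited fewer than $2B(m_j+m_{j+1})=2B(3m_j+1)$ times in quiet episodes.

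At most $N_K+M$ spells at level $0$ contain a visit. Since $\beta^k\le1$, each contributes at most $2B$ to the sum of the local errors over quiet episodes.

Now consider a spell of $x$ at level $j\ge1$, with block $D$. In every episode $k$ of the spell, $x$ has passed the check. So at least $B/52$ check batches satisfy $U'_{x,b}(\hat V^k)\le\hat Q^k(x)$. As $d$ is nonincreasing in its second argument,

$$\beta^k(x)\le\frac{52\,\Gamma_D}{Bm_j}.$$

The spell has at most $8Bm_j$ visits in quiet episodes, so it contributes at most $416\,\Gamma_D$. By (8) and (10),

$$\sum_kG_k\le M+2B(N_K+M)+3328BM\le6664\,BN_KJ.$$

Finally, (9), Lemma 10 and (11) give

$$\sum_kd(\nu^{\pi^k},V^\star)\le24\,(6664\,BN_KJ+B)\le\Lambda.\qquad∎$$

### 6.1 Proof of Lemma 10 (Bias Bound)

Condition on the past and drop the index $k$. Write $Z$ for the return, $v=V^\star$ and $g=\mathbb EG$. Let $W_t$ be the total payment in the first $t$ steps, plus the sum of $w\hat V(s)$ over the items $(w,s)$ then in the queue. Thus $W_0\le v$, and $W_t=Z$ when the episode ends.

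Suppose step $t$ removes $(w,s)$. The policy is greedy, so $\hat V(s)=\hat Q(x_t)$. For some $o\in[0,\infty]$ determined before the step,

$$W_{t-1}=o+w\hat Q(x_t),\qquad W_t=o+wY_{x_t}(\hat V).$$

Fix $c>0$ with $c\ge v$. Applying (2) with the constant $(c+o)/w$ gives

$$\mathbb E\Big[\frac1{c+W_t}\,\Big|\,\text{first }t-1\text{ steps}\Big]\ge\frac{1-\beta(x_t)}{c+W_{t-1}}\ge\frac1{c+W_{t-1}}-\frac{\beta(x_t)}c.$$

This also holds trivially when $o=\infty$.

Let $T$ be the first time at which the episode ends or $\sum_{t\le T}\beta(x_t)\ge1$. It is finite almost surely. Since $\beta\le1$, we have $\sum_{t\le T}\beta(x_t)\le2G$. The process $(c+W_t)^{-1}+c^{-1}\sum_{i\le t}\beta(x_i)$, stopped at $T$, is a bounded submartingale. Therefore

$$\mathbb E\frac1{c+W_T}\ge\frac1{c+v}-\frac{2g}c.$$

We have $W_T=Z$ unless $G=1$, and $\Pr(G=1)\le g$. It follows that $\mathbb E(c+Z)^{-1}\ge(c+v)^{-1}-3g/c$. Multiplying by $c+v\le2c$ gives

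$$\mathbb E\,\frac{Z-v}{Z+c}\le6g\qquad\text{for all }c>0\text{ with }c\ge v.\tag{12}$$

For an arbitrary $c>0$ and every $z\ge0$,

$$\frac{2(z-v)}{z+2c+v}-\frac{z-v}{z+c}=\frac{(z-v)^2}{(z+2c+v)(z+c)}\ge0.$$

So (12), applied with $2c+v$, gives $\mathbb E\frac{Z-v}{Z+c}\le12g$. The supremum of the left side over $c$ is $d(Z,v)$. ∎

### 6.2 Proof of Lemma 9 (Good Event)

We exclude five events, each of probability at most $\delta/5$.

**Inequality (8).** The expected total number of steps is at most $KH$. Exclude the event that it exceeds $5KH/\delta$. A block of level $j\ge1$ holds at least $2^j$ outcomes, so all levels are then at most $J$. Exclude also the failure event of Lemma 8. Promotions minus demotions is then at least $M/2$. This difference equals the sum of the final levels, which is at most $N_KJ$.

**Inequality (9).** Let $V^\circ$ be the function $s\mapsto V^{\pi^\star}(s)$, and let $Q^\circ(x)=\mathbb EY_x(V^\circ)$. The Bellman equation of $\pi^\star$ gives $V_{Q^\circ}\le V^\circ$.

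Outside the events already excluded, every block of positive level comes from a tape $(x,i)$ with $i<2NJ$, at a promotion from a level below $J$. These choices describe at most $4N^2J^2$ fixed blocks of cells. Exclude the event that, for one of them, the QoM of $\xi(V^\circ)$ over its planning batches exceeds $Q^\circ(x)$. By Lemma 1 and (5), this has probability at most $4N^2J^2e^{-B/338}\le\delta/5$.

Monotonicity now gives $F(Q^\circ)\le Q^\circ$ throughout the run. By (3), $\hat Q^k\le Q^\circ$, and so $\hat V^k(s_0)\le V^\star$.

**Inequality (10).** The case $M=0$ is trivial. Fix a transcript of length $M\in[1,2NJ]$, replay it, and condition on all of its planning batches. This fixes $\hat V$ after every prefix. The check batches remain independent, with their original laws.

Each update activates one block, so at most $M$ blocks appear in (10). Each $\Gamma_D$ is a maximum of at most $M$ sums, and it depends only on the check batches of $D$. By Lemma 1, $\mathbb Ee^{\Gamma_D/2}\le M4^B$. Independence across blocks and Markov's inequality give

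$$\Pr\Big(\sum_D\Gamma_D>8BM\Big)\le\big(M4^Be^{-4B}\big)^M\le\big(2NJe^{-2B}\big)^M.$$

By (5), the union over all such transcripts has probability at most $\sum_{M\ge1}(4N^2Je^{-2B})^M\le\delta/5$. By (8), it covers the actual transcript.

**Inequality (11).** For $y\in[0,1]$ we have $e^{-y}\le1-y/2$. So $\exp\sum_{i\le k}(\mathbb E_iG_i/2-G_i)$ is a supermartingale. Except with probability $\delta/5$, its exponent at $k=K$ is at most $\log(5/\delta)\le B$. ∎

## A Additional Proofs

### A.1 Proof of Lemma 1 (QoM)

The first part follows Cassel and Rosenberg (2026). It is trivial if $\mathbb EY\in\{0,\infty\}$. Otherwise, Feige's inequality applied to $Y_i/\mathbb EY$ gives $\Pr(U\le\mathbb EY)\ge1/13$. The QoM exceeds $\mathbb EY$ only if fewer than $B/26$ batches satisfy $U\le\mathbb EY$. By Hoeffding's inequality, this has probability at most $e^{-2B/26^2}=e^{-B/338}$.

For the second part, fix $\beta\in(0,1)$ and let $I=\{q:d(Y,q)>\beta\}$. If nonempty, $I$ is an interval of finite numbers starting at $0$. For $q\in I$, choose $c>0$ with $\mathbb E\frac{q+c}{Y+c}\le1-\beta$, and put $\lambda=1/(q+c)$. Since $e^y\ge1+y$,

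$$e^{-\lambda(Y-q)}\le\frac{q+c}{Y+c}.$$

Markov's inequality then gives

$$\Pr(U\le q)=\Pr\Big(\sum_i(Y_i-q)\le q\Big)\le e^{\lambda q}(1-\beta)^m\le e^{1-m\beta}.$$

Taking the supremum over $q\in I$ yields $\Pr(d(Y,U)>\beta)\le e^{1-m\beta}$. So $m\,d(Y,U)$ is stochastically dominated by one plus a standard exponential variable. The required expectation is at most $2\sqrt e<4$. ∎

### A.2 Proof of Lemma 2 (Meaning of $d$)

**Part 1.** For every $c>0$, the Cauchy–Schwarz inequality gives

$$\rho(\nu,\nu')^2\le\mathbb E_\nu\Big[\frac1{Z+c}\Big]\,\mathbb E_{\nu'}[Z+c]\le\mathbb E_\nu\frac{v+c}{Z+c}.$$

This proves the first claim.

For the second, let $a_i=\mathbb E_\nu(Z+c)^{-i}$, and let $\nu_c$ have density $(z+c)^{-2}/a_2$ with respect to $\nu$. The density is decreasing, so $\nu_c$ is stochastically smaller than $\nu$. Its mean $\mu_c$ satisfies $\mu_c+c=a_1/a_2$. Hence

$$\rho(\nu,\nu_c)^2=a_1^2/a_2=(\mu_c+c)a_1.$$

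By dominated convergence, $\mu_c$ is continuous in $c$ and tends to $\mu>v$ as $c\to\infty$. If $\mu_c=v$ for some $c$, then (2) gives $\rho(\nu,\nu_c)^2\ge1-d(\nu,v)$.

Otherwise $\mu_c>v$ for all $c$. Let $\nu'$ be the mixture that gives weight $v/\mu_c$ to $\nu_c$ and the remaining weight to the point $0$. It has mean $v$, and by (2),

$$\rho(\nu,\nu')^2\ge\frac v{\mu_c}(\mu_c+c)a_1\ge va_1\ge\frac v{v+c}\big(1-d(\nu,v)\big).$$

Now let $c\to0$.

**Part 2.** Put $X=Z-\mu$, $c=R-\mu$ and $\psi=\mathbb E\frac{X^2}{R+X}$. Since $\mathbb EX=0$, we have $\mathbb E\frac1{R+X}=\frac1R+\frac\psi{R^2}$. By (2),

$$1-d(\nu,v)\le(R-\mu+v)\Big(\frac1R+\frac\psi{R^2}\Big)\le1-\frac{\mu-v}R+\frac\psi R.$$

Finally, $X\ge-R/2$ implies $\frac{X^2}{R+X}\le2\min\{X^2/R,|X|\}$. ∎

### A.3 Proofs of the Corollaries

Write $d_k=d(\nu^{\pi^k},V^\star)$ and $\omega=\omega_{\mathcal P}$.

**Corollary 5.** The function $d(\nu,\cdot)$ is convex and vanishes at $\mu(\nu)$. Therefore

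$$\omega(t\eta)\ge t\,\omega(\eta)\qquad\text{for }t\in(0,1].\tag{13}$$

For part 1, let $\eta=\Lambda/K$. Monotonicity and (13) give $\Delta_{\pi^k}\le\omega(d_k)\le(1+d_k/\eta)\,\omega(\eta)$. Sum over $k$ and apply Theorem 3. The second inequality follows from $\Lambda\le\kappa N$ and (13).

For part 2, (13) gives $\omega(N/(256K))>2y/K$. So there are $\nu\in\mathcal P$ and $v$ with $\mu(\nu)-v>2y/K$ and $K\,d(\nu,v)\le N/256$. Increasing $v$ slightly, we may assume that $v>0$. Now apply Theorem 4.

For part 3, first let $\mathcal P$ be uniformly integrable. Then its means are bounded, and the expectation in Lemma 2(2) tends to $0$ uniformly over $\mathcal P$ as $R\to\infty$. Letting $\eta\to0$ and then $R\to\infty$ gives $\omega(\eta)\to0$.

Conversely, suppose that $\omega(\eta)\to0$. Since $d\le1$, the supremum $\bar\mu$ of the means equals $\omega(1)$, which is finite by (13). Let $Z\sim\nu\in\mathcal P$. The law of $Z\mathbf 1\{Z\le R\}$ has affinity at least $\Pr(Z\le R)\ge1-\bar\mu/R$ with $\nu$. By Lemma 2(1), its mean $v$ satisfies $d(\nu,v)\le2\bar\mu/R$. Thus $\mathbb EZ\mathbf 1\{Z>R\}\le\omega(2\bar\mu/R)$, which tends to $0$ as $R\to\infty$. ∎

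**Corollary 6.** Lemma 2(2) with a large $R$ shows that $d(\nu^\pi,V^\star)>0$ whenever $0<\Delta_\pi<\infty$. There are finitely many policies, so part 1 follows from Theorem 3.

For part 2, use $\min\{X^2/R,|X|\}\le|X|^pR^{1-p}$. Summing Lemma 2(2) over episodes gives $\mathrm{regret}_K\le R\Lambda+2K\sigma^pR^{1-p}$ for $R\ge2b$. Take $R=2b+\sigma(K/\Lambda)^{1/p}$.

For part 3, Lemma 2(2) gives $\Delta_{\pi^k}\le Rd_k+2(\sigma^2+b\Delta_{\pi^k})/R$. For $R\ge4b$, this yields $\mathrm{regret}_K\le2R\Lambda+4K\sigma^2/R$. Take $R=4b+\sigma\sqrt{2K/\Lambda}$. ∎

**The finite-horizon case.** Take an MDP of horizon $H$ with returns in $[0,H]$. As in Cassel and Rosenberg (2026), let $\mathbb Q^\star=\sum_h\max_{s,a}\mathrm{Var}_{s,a,h}(L_h+V^\star_{h+1}(s_{h+1}))$. Put $g_h=Q_h^\star(s_h,a_h)-V_h^\star(s_h)\ge0$, so that $\mathbb E\sum_hg_h=\Delta_\pi$.

Then $Z^\pi-V^\star$ equals $\sum_hg_h$ plus a martingale whose second moment is at most $\mathbb Q^\star$. Moreover,

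$$\mathbb E\Big(\sum_hg_h\Big)^2\le2\,\mathbb E\sum_hg_h\big(V^\pi_h-V^\star_h\big)(s_h)\le2H\Delta_\pi.$$

So $\mathrm{Var}(Z^\pi)\le2\mathbb Q^\star+4H\Delta_\pi$. Also $\mathrm{Var}(Z^\pi)\le HV^\star+H\Delta_\pi$. Corollary 6(3), with $b=4H$ and $N=SAH$, gives

$$\mathrm{regret}_K=O\Big(\sqrt{\min\{\mathbb Q^\star,HV^\star\}\,HSAK\kappa}+H^2SA\kappa\Big).$$

### A.4 Existing Results

**Feige's inequality** (Feige, 2004, Theorem 1). If $X_1,\dots,X_m$ are independent and nonnegative with mean $1$, then $\Pr(\sum_iX_i<m+1)\ge1/13$.

**The DKW inequality** (Massart, 1990). The empirical distribution function of $B$ i.i.d. variables is more than $\epsilon$ from the true one in supremum norm with probability at most $2e^{-2B\epsilon^2}$. A monotone change of variable extends this to values in $[0,\infty]$.

## B Proof of Theorem 4 (Lower Bound)

Number the states $1,\dots,S$, starting from $s_0=1$. In state $s$, action $a\in\{1,2\}$ moves to state $2s+a-1$ at no loss, provided that this state exists. Every other pair is an *arm*: it draws a loss and ends the episode. There are $n=N-S+1\ge N/2\ge8$ arms. Episodes have at most $1+\log_2S$ steps, and playing a policy amounts to choosing an arm.

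We have $d(\nu,v)\le n/(128K)$. By Lemma 2(1), there is a law $\nu'$ with mean $v$ and $1-\rho(\nu,\nu')^2\le n/(64K)$.

First give every arm the law $\nu$. Some arm $i$ is then played at most $K/n$ times in expectation. Let $m=\lfloor4K/n\rfloor\le K/2$, and let $E$ be the event that arm $i$ is played at most $m$ times. By Markov's inequality, $\Pr(E)\ge3/4$.

Now change the law of arm $i$ to $\nu'$. The event $E$ is determined by the algorithm's randomness, the samples of the other arms, and the first $m$ samples of arm $i$. Its probability therefore changes by at most

$$\mathrm{TV}\big(\nu^{\otimes m},\nu'^{\otimes m}\big)\le\sqrt{1-\rho(\nu,\nu')^{2m}}\le\sqrt{\frac{mn}{64K}}\le\frac14.$$

In the new MDP, $V^\star=v$ and every suboptimal policy has return law $\nu$. With probability at least $1/2$, at least $K-m\ge K/2$ episodes are suboptimal. ∎
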